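# A SHORT PROOF OF CONVEXITY AND OF THE SWITCHING RULE FOR AN UNRELIABLE TWO-BUFFER ROUTING SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tsitsiklis studied the routing of a fluid into two finite buffers in a system of failure prone machines, with a linear reward for output and a convex, nondecreasing, Lipschitz storage cost. He showed that the optimal average cost is the same from all initial states and that the cost-to-go is convex. He deduced that, when the cost-to-go is decreasing, Markov policies attaining it obey a switching rule. We give a short, self-contained proof. It writes the cost-to-go as a total cost up to one random time which no control can influence. Convexity follows by mixing two controls with a constant weight, and the switching rule by letting the weight grow from zero.

Key words: Fluid models; machine failures; average cost; switching policies; sample path methods.

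## 1. INTRODUCTION

### Overview

The theorem considered here is due to Tsitsiklis (Ref. 1). His proof measures costs up to return times that depend on the control. It therefore needs identities for passing from one horizon to another, and a reduction to semi-Markov programming. The switching rule is then derived from a dynamic programming inequality, which requires the generator of the controlled process and a policy that is nearly optimal from all states at once. The semi-Markov reduction and the construction of that policy are given in outline.

For discrete queues, switching curves are commonly obtained by value iteration (Ref. 2). For fluid models with unreliable machines, the standard later method lets a discount rate vanish (Refs. 3–5). It requires estimates uniform in the discount rate, a convergent subsequence, a Hamilton–Jacobi–Bellman equation in directional derivatives, and a verification theorem. The limit would still have to be identified with the cost-to-go of Ref. 1.

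The proof below needs none of these steps. Beyond elementary analysis, it uses only the strong Markov property and the renewal–reward theorem.

### Problem Description

A machine $M_0$ feeds two finite buffers, which are emptied by machines $M_1$ and $M_2$. The machines fail and are repaired independently of their use. Under the assumptions of Ref. 1, recalled in section 2, we prove the following.

1. The optimal average cost $g^*$ does not depend on the initial state (Theorem 3.1).
2. The cost-to-go $V^*$ of Ref. 1 is convex and Lipschitz in the buffer levels (Theorem 5.1).
3. For each state of the machines, a closed connected set divides the remaining buffer levels into two regions. If $V^*$ is nonincreasing, a control attaining $V^*$ sends the whole capacity of $M_0$ to the first buffer in one region, and to the second buffer in the other (Theorems 7.1 and 7.2).

The third statement contains Theorems 8.3 and 8.4 of Ref. 1. It also covers boundary states and non-Markov controls, and it needs optimality only from the state in question.

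Several ingredients are borrowed. From Ref. 1 come the mixing of controls on a fixed probability space, the construction in Lemma 3.1, and the idea of bounding slopes by making two paths merge. That paper also uses long failures of $M_0$ to bound return times. Reducing an average cost to a total cost through a recurrent state is classical (Refs. 6–7).

The simplification has two sources. First, a long failure of $M_0$ serves as the horizon itself. Second, the optimality condition comes from one explicit comparison control, which combines the familiar needle and convex variations (Refs. 8–9).

## 2. THE ROUTING PROBLEM

The buffer levels $x$ lie in $X=[0,N_1]\times[0,N_2]$. The machine state $\alpha=(\alpha_0,\alpha_1,\alpha_2)\in\{0,1\}^3$ is a Markov chain with independent components: $M_i$ fails at rate $p_i$ and is repaired at rate $r_i$. Put
$$\alpha^o=(0,1,1),\qquad s_o=((0,0),\alpha^o).$$
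As in Ref. 1, we assume $p_0,r_1,r_2>0$. We also assume that $\alpha^o$ is not absorbing, which is implicit there in the finiteness of the return times to $s_o$. The time of the first jump of $\alpha$ is denoted by $\sigma$.

Given positive capacities $\lambda^*,\mu_1^*,\mu_2^*$, the inflow and outflow rates lie in the polytope
$$A(\alpha)=\{(\lambda,\mu)\in\mathbb R_+^2\times\mathbb R_+^2:\ \lambda_1+\lambda_2\le\alpha_0\lambda^*,\ \ \mu_i\le\alpha_i\mu_i^*\}.$$
A *control from* $s=(x,\alpha)$ is a right-continuous process $u(t)=(\lambda^u(t),\mu^u(t))\in A(\alpha(t))$, adapted to the history of the chain, such that
$$x^u(t)=x+\int_0^t(\lambda^u-\mu^u)\in X\qquad\text{for all }t .$$
A *control law* assigns a control to each initial state, measurably. We disregard null sets of paths, such as those on which jumps or restarts accumulate.

We use the strong Markov property in the following form. Given the history up to a finite stopping time, the rest of a control is a control from the state then reached.

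### Performance Criterion

The cost rate is
$$k^u(t)=f(x^u(t),\alpha(t))-c\cdot\mu^u(t),$$
where $c_1,c_2>0$ and $f$ is convex, nondecreasing and $F$-Lipschitz in $x$. In particular, $k^u$ is bounded uniformly in $u$. The optimal average cost is
$$g^*(s)=\inf_u\ \limsup_{t\to\infty}\frac1t\,E\int_0^tk^u .$$

Let $D=\max_iN_i/\mu_i^*$. A control is *draining* if $x^u(t)=0$ whenever $\alpha=\alpha^o$ throughout $[t-D,t]$. At $s_o$ all rates must vanish until the next jump of $\alpha$. Hence draining controls joined at $s_o$ form a draining control.

A law is *regenerative* if its controls are draining and it starts afresh at every finite stopping time at which the state is $s_o$. This means that the subsequent states and rates are independent of the past and always have the same distribution. These laws form the class $U_R$ of Ref. 1.

Let $T^u$ be the first time that the state enters $s_o$ from another state. Anticipating that $g^*$ is constant, we define, as in Ref. 1,
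$$\hat V(u)=E\int_0^{T^u}(k^u-g^*),\qquad V^*(s)=\inf_u\hat V(u). \tag{2.1}$$
The infimum is over the controls that regenerative laws use from $s$. We write $V_\alpha^*(x)=V^*(x,\alpha)$.

A draining control $u$ from $s$ is *optimal from* $s$ if $\hat V(u)=V^*(s)$. The *everywhere optimal* laws of Ref. 1 are the regenerative laws with this property at every $s$.

## 3. CLEARING TIMES AND THE AVERAGE COST

In this section we restrict attention to draining controls and identify times at which all of them have empty buffers. We then express $g^*$ in terms of these times.

**Lemma 3.1:** For every control $u$ there is a draining control $w$ from the same state such that, for all $t$,
$$\int_0^t(k^u-k^w)\ \ge\ c\cdot\big(x^u(t)-x^w(t)\big)\ \ge\ 0. \tag{3.1}$$

**Proof:** Let $\lambda^w=\lambda^u$, and define $\mu_i^w$ between successive jumps of $\alpha$ as follows. If $\alpha=\alpha^o$, run $M_i$ at capacity until its buffer is empty, and then stop it. Otherwise keep $M_i$ idle until $x_i^w=x_i^u$, and then copy $\mu_i^u$.

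Each rule switches at most once and preserves $0\le x_i^w\le x_i^u$. Thus $w$ is a control, and it is draining. Inequality (3.1) holds because $f$ is nondecreasing and $\int_0^t(\mu^w-\mu^u)=x^u(t)-x^w(t)$. ∎

Call $t>D$ a *clearing time* if $\alpha$ jumps into $\alpha^o$ at time $t-D$ and stays there through time $t$. Let $\tau=\tau_1<\tau_2<\cdots$ be the clearing times. They are stopping times that do not depend on the control. Every draining control is at $s_o$ at each of them, and satisfies $T^u\le\tau$. The chain restarted at a stopping time $S$ retains exactly the clearing times later than $S+D$.

From each machine state, $\tau\le D+1$ with positive probability. Hence $\tau$ has a geometric tail, and $E\tau\le b$ for a constant $b$ independent of the initial state.

**Theorem 3.1:** a) For every $s$,
$$g^*(s)=\gamma:=\inf_z\frac{E\int_0^\tau k^z}{E\tau},$$
where $z$ ranges over the controls from $s_o$.

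b) If a control $u$ is at $s_o$ at two integrable stopping times $S\le T$, then
$$E\int_S^T(k^u-g^*)\ge0. \tag{3.2}$$

**Proof:** A *cycle* is a control $z$ from $s_o$, together with a stopping time $T$ at which it is at $s_o$, with $0<ET<\infty$. Starting from $s$, use a draining control until $\tau$ and then repeat a given cycle forever. For independent, identically distributed cycles with a bounded cost rate, the renewal–reward theorem (Ref. 6) says that the average cost is the mean cycle cost divided by the mean cycle length. Therefore
$$g^*(s)\le\frac{E\int_0^Tk^z}{ET}. \tag{3.3}$$
Taking $T=\tau$ and $z$ draining, and using Lemma 3.1, we get $g^*(s)\le\gamma$.

Conversely, let $u$ be a draining control from $s$. Conditioning on the history up to $\tau_n$ gives
$$E\Big[\mathbf 1\{\tau_n<t\}\int_{\tau_n}^{\tau_{n+1}}(k^u-\gamma)\Big]\ge0 .$$
Sum over $n$; the sum is finite because $\tau_n\ge nD$. The union of the intervals involved differs from $[0,t]$ by a set of expected length at most $2b$. Thus $E\int_0^t(k^u-\gamma)$ is bounded below uniformly in $t$. By Lemma 3.1, $g^*(s)\ge\gamma$.

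For (b), condition on the history up to $S$. The part of $u$ between $S$ and $T$ then either has length zero or is a cycle, to which (3.3) applies. ∎

## 4. THE VALUE FUNCTION ON A COMMON HORIZON

We now replace $T^u$ by $\tau$ in (2.1) and remove the restrictions on the control. Let
$$J(u)=E\int_0^\tau(k^u-g^*).$$

**Theorem 4.1:** $V^*(s)=\inf_uJ(u)$, where $u$ ranges over all controls from $s$. Moreover, if $u$ is optimal from $s$ and $\eta>0$, then $u$ can be changed from time $T^u$ on so that $J(u)\le V^*(s)+\eta$.

**Proof:** Let $u$ be draining. Applying (3.2) to $T^u\le\tau$ gives
$$\hat V(u)\le J(u). \tag{4.1}$$
By Theorem 3.1a and Lemma 3.1, some draining control $z$ from $s_o$ has $J(z)\le\eta$. Let $u'$ follow $u$ until $T^u$ and then start $z$. Let $\tau'\ge\tau$ be the first clearing time of the restarted chain. Applying (3.2) to $\tau\le\tau'$ gives
$$J(u')\le E\int_0^{\tau'}(k^{u'}-g^*)=\hat V(u)+J(z)\le\hat V(u)+\eta. \tag{4.2}$$
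This proves the second assertion. By (4.1), (4.2) and Lemma 3.1, $\inf J$ equals the infimum of $\hat V$ over draining controls.

It remains to match a draining control $u$ from $s$ by a regenerative law. A draining law is regenerative if all its excursions from $s_o$ follow one rule, which depends only on the path of $\alpha$ since the departure.

If $s\ne s_o$, follow $u$ until $T^u$ and keep all rates zero afterwards. This leaves $\hat V$ unchanged.

If $s=s_o$, the first excursion of $u$ may also depend on the departure time $\sigma$, which is independent of the subsequent path. Fix a value of $\sigma$ for which the conditional expected integral of $k^u-g^*$ over the excursion is at most its mean. Use the corresponding rule for every excursion. This does not increase $\hat V$.

In either case, complete the law from the other initial states by admitting nothing and emptying the buffers at full speed until $s_o$ is reached. ∎

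## 5. CONVEXITY AND CONTINUITY OF $V^*$

All controls now have the same horizon, so their costs can be compared path by path. Let $e_1,e_2$ be the unit vectors.

**Theorem 5.1:** Each $V_\alpha^*$ is convex. If $\Delta>0$ and $x,\,x+\Delta e_i\in X$, then
$$-c_i\Delta\ \le\ V_\alpha^*(x+\Delta e_i)-V_\alpha^*(x)\ \le\ Fb\Delta . \tag{5.1}$$
In particular, $V_\alpha^*$ is Lipschitz, and it is nonincreasing if $f\equiv0$.

**Proof:** Let $u,v$ be controls from $(x,\alpha),(y,\alpha)$, and let $\theta\in[0,1]$. The dynamics are linear and the constraints convex, so $w=(1-\theta)u+\theta v$ is a control from $((1-\theta)x+\theta y,\alpha)$. Convexity of $f$ gives $J(w)\le(1-\theta)J(u)+\theta J(v)$. Taking infima proves convexity.

Given $u$ from $x$, let $w$ start from $x+\Delta e_i$ and copy $u$, omitting the first $\Delta$ units of inflow to buffer $i$. Then $x_i^w=x_i^u+(\Delta-\int_0^t\lambda_i^u)^+$. This level does not rise before it meets $x_i^u$, so $w$ is a control, and $J(w)\le J(u)+Fb\Delta$.

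Given $v$ from $x+\Delta e_i$, let $w$ start from $x$ and copy $v$, omitting the first $\Delta$ units of outflow from buffer $i$. Then $x_i^w=x_i^v-(\Delta-\int_0^t\mu_i^v)^+$. This level does not fall before it meets $x_i^v$, so $w$ is a control, and $J(w)\le J(v)+c_i\Delta$. Taking infima gives (5.1). ∎

## 6. A NECESSARY CONDITION FOR OPTIMALITY

We mix two controls again, this time with a weight that starts at zero. The mixed path then has the same initial state as the optimal control and competes with it directly.

**Theorem 6.1:** Let $u$ be optimal from $(x,\alpha)$. Let $\ell,m\in\mathbb R^2$ and $d=\ell-m$, and suppose that $x+2d\in X$ and $u(0)+2(\ell,m)\in A(\alpha)$. Then
$$V_\alpha^*(x+d)-V_\alpha^*(x)\ge c\cdot m .$$

**Proof:** Let $0<\varepsilon<1$ and $R=\min\{\varepsilon,\sigma\}$; note that $R<\tau$. Before time $\sigma$, the pair $(x^u,u)$ follows a deterministic right-continuous path. For small $\varepsilon$ we therefore have $R\le T^u$ and
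$$x^u(t)+d\in X,\qquad u(t)+(\ell,m)\in A(\alpha)\qquad(t<R). \tag{6.1}$$
To check (6.1), consider any linear constraint that the shift tightens. Because of the factor 2, the shifted pair satisfies it strictly at $t=0$, and hence for small $t$.

By Theorem 4.1 we may change $u$, without affecting it before $R$, so that
$$V_\alpha^*(x)\le J(u)\le V_\alpha^*(x)+\varepsilon^2 . \tag{6.2}$$

Define a control $v$ from $(x+d,\alpha)$ by copying $u$ before $R$. If $\sigma>\varepsilon$, continue from the deterministic state reached at time $\varepsilon$ with a control that minimizes $J$ to within $\varepsilon$. In this case the restart leaves $\tau$ unchanged. If $\sigma\le\varepsilon$, continue with zero rates. Since $V_\alpha^*$ is continuous and $E[\tau;\sigma\le\varepsilon]\to0$,
$$J(v)\to V_\alpha^*(x+d)\qquad\text{as }\varepsilon\downarrow0. \tag{6.3}$$

Now start from $(x,\alpha)$ and use
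$$w(t)=\begin{cases}u(t)+(\ell,m),&t<R,\\ (1-R)\,u(t)+R\,v(t),&t\ge R.\end{cases}$$
With $\theta(t)=\min\{t,R\}$, integration gives
$$x^w(t)=(1-\theta(t))\,x^u(t)+\theta(t)\,x^v(t).$$
By (6.1) and convexity of the constraints, $w$ is a control. Convexity of $f$ gives
$$k^w-k^u\le\theta\,(k^v-k^u)-(c\cdot m)\,\mathbf 1\{t<R\}.$$
Since $J(w)\ge V_\alpha^*(x)$, it follows from (6.2) that
$$-\varepsilon\ \le\ \frac{J(w)-J(u)}{\varepsilon}\ \le\ E\int_0^\tau\frac{\theta}{\varepsilon}\,(k^v-k^u)\ -\ (c\cdot m)\,\frac{ER}{\varepsilon}.$$
The weight $\theta(t)/\varepsilon$ lies in $[0,1]$, and equals 1 when $t\ge\varepsilon$ and $\sigma>\varepsilon$. Thus the expected integral differs from $J(v)-J(u)$ by at most a constant times $\varepsilon+E[\tau;\sigma\le\varepsilon]$. Also $ER/\varepsilon\to1$. Let $\varepsilon\downarrow0$ and use (6.2) and (6.3). ∎

## 7. THE FORM OF OPTIMAL CONTROL LAWS

We first describe the dividing set and then read off the switching rule.

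For $\rho\in[0,N_1+N_2]$, let $h_\alpha(\rho)$ be the minimum of $V_\alpha^*$ on the segment $\{x\in X:x_1+x_2=\rho\}$. By Theorem 5.1, the minimizers form a nonempty closed subsegment $H_\alpha(\rho)$. Let $H_\alpha=\bigcup_\rho H_\alpha(\rho)$.

A point outside $H_\alpha$ belongs to $U_\alpha$ if its first coordinate is smaller than those of the minimizers on its segment, and to $L_\alpha$ if it is larger. The sets $U_\alpha,H_\alpha,L_\alpha$ partition $X$.

**Theorem 7.1:** $h_\alpha$ is Lipschitz, and $H_\alpha$ is closed and connected.

**Proof:** The endpoints $y(\rho),z(\rho)$ of the segment are Lipschitz in $\rho$. Hence so is
$$h_\alpha(\rho)=\min_{0\le\theta\le1}V_\alpha^*\big((1-\theta)y(\rho)+\theta z(\rho)\big).$$
It follows that $H_\alpha=\{x\in X:V_\alpha^*(x)=h_\alpha(x_1+x_2)\}$ is compact.

Suppose that $H_\alpha$ were split into two disjoint nonempty compact sets. Each $H_\alpha(\rho)$ would lie in one of them. Their images under $x\mapsto x_1+x_2$ would then split $[0,N_1+N_2]$ into two disjoint nonempty compact sets, which is impossible. ∎

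**Theorem 7.2:** Let $u$ be optimal from $(x,\alpha)$.

a) If $x\in U_\alpha$, then $\lambda_2^u(0)=0$. If also $V_\alpha^*$ is nonincreasing, then $\lambda_1^u(0)=\alpha_0\lambda^*$.

b) If $x\in L_\alpha$, then $\lambda_1^u(0)=0$. If also $V_\alpha^*$ is nonincreasing, then $\lambda_2^u(0)=\alpha_0\lambda^*$.

In particular, the rates used at $(x,\alpha)$ by any everywhere optimal Markov law satisfy (a) and (b).

**Proof:** By symmetry it suffices to prove (a). The minimizers on the segment through $x$ lie in the direction $e_1-e_2$, and $x$ is not one of them. By convexity, for all small $\theta>0$,
$$V_\alpha^*(x+\theta(e_1-e_2))<V_\alpha^*(x). \tag{7.1}$$
If $\lambda_2^u(0)>0$, this contradicts Theorem 6.1 with $\ell=\theta(e_1-e_2)$ and $m=0$.

If $V_\alpha^*$ is nonincreasing, (7.1) also gives $V_\alpha^*(x+\theta e_1)<V_\alpha^*(x)$. If $\lambda_1^u(0)<\alpha_0\lambda^*$, this contradicts Theorem 6.1 with $\ell=\theta e_1$ and $m=0$. ∎

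This completes the proof of the three statements of section 1.

## 8. COMPLEMENTS AND CONCLUSIONS

Ref. 1 also states that the machines work at capacity (its Theorems 8.1 and 8.2). We did not need this, but it too follows from Theorem 6.1. Part (a) below makes explicit a positivity assumption, which ensures that the machine state $(1,0,0)$ can be reached. The argument of Ref. 1 for strict slopes, which we adapt, also needs to reach that state.

**Proposition 8.1:** Let $u$ be optimal from $(x,\alpha)$.

a) If all failure and repair rates are positive and $x_i>0$, then $\mu_i^u(0)=\alpha_i\mu_i^*$.

b) If $V_\alpha^*$ is strictly decreasing in each variable and $x\ne(N_1,N_2)$, then $\lambda_1^u(0)+\lambda_2^u(0)=\alpha_0\lambda^*$. Strict decrease holds when $f\equiv0$.

**Proof:** a) Modify the last construction in the proof of Theorem 5.1. Until the levels meet, keep $M_i$ idle and also set $\lambda_i^w=\alpha_0\lambda^*-\lambda_j^v$, where $j\ne i$. The lost output is still at most $\Delta$.

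With positive probability, $\alpha=(1,0,0)$ from time $\Delta/(2\mu_i^*)$ for a further $(N_1+N_2)/\lambda^*$ time units. The levels must meet by the end of this period, since otherwise the buffers would overflow. On this event at most $\Delta/2$ is lost. The event does not depend on $v$, so the left inequality in (5.1) is strict. If $\mu_i^u(0)<\alpha_i\mu_i^*$, this contradicts Theorem 6.1 with $\ell=0$, $m=\theta e_i$ and $\theta>0$ small.

b) If $M_0$ has spare capacity and $x_i<N_i$, Theorem 6.1 with $\ell=\theta e_i$ and $m=0$ contradicts strict decrease.

Now let $f\equiv0$. The control used for the right inequality in (5.1) has
$$x_i^w(\tau)\ge Z:=\Big(\Delta-\lambda^*\int_0^\tau\alpha_0\Big)^+ ,$$
and $EZ>0$. Lemma 3.1 lowers its cost by at least $c_iEZ$. Hence $V_\alpha^*(x+\Delta e_i)\le V_\alpha^*(x)-c_iEZ$. ∎

For an everywhere optimal Markov law, under the same hypotheses, right-continuity settles the excluded states. At $x_i=0$, either $\mu_i=\lambda_i$, or the level rises at once and (a) gives $\mu_i=\alpha_i\mu_i^*$. At $(N_1,N_2)$, either $\lambda=\mu$, or the state leaves at once and (b) gives $\lambda_1+\lambda_2=\alpha_0\lambda^*$.

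The main argument rests on two features of the model. The machine process supplies times at which all draining controls agree, and the dynamics are linear with convex costs and polyhedral constraints. Like Ref. 1, we have characterized optimal laws without asserting that one exists. Strict convexity of $V^*$, which is sketched and then assumed there, is neither used nor claimed.
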